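# A Sharp Width Threshold for Random Sign Networks to Compute a Uniformly Random Boolean Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how narrow a random deep network can be while still computing a uniformly random Boolean function of $n$ variables. We consider Gaussian weights, sign activations and no biases, with the $n$ inputs and one constant copied at random onto the first layer. With independent layers, the width $N$ has a sharp threshold at $(\pi\log 2/2)\,n^{3/2}$. Below it, the distribution of functions is far from uniform at every depth. Above it, the distribution is close to uniform in total variation at every depth beyond $1+2^n/N^2$ times a polynomial in $n+\log N$. For $N\le 2^{n/2}$ this depth is optimal up to a factor polynomial in $n$. If the layers share their weights, exponential width is necessary.

---

A layered machine with random parameters defines a probability distribution on Boolean functions. Mozeika, Li and Saad [1] calculated this distribution at infinite width. For sign networks with a constant input, they found that it tends to the uniform distribution on all $2^{2^n}$ functions as the depth grows, as it does for Savický's random formulas [2]. They also found that sharing weights between layers does not change it.

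These results take the width to infinity first, and the known finite-width guarantees cover few inputs at a time. Das, Gollapudi, Kumar and Panigrahy [3] proved that, at width $N$ and logarithmic depth, the outputs on $m$ pairwise noncollinear inputs are within $\tilde O(m^2/\sqrt N)$ of independent. For a whole truth table this would require $N\gg16^n$. Jonasson, Steif and Zetterqvist [4] proved that two outputs decorrelate at all large depths. Capacity results [5] count the functions that some choice of weights can express, but do not determine their probabilities. Independence of very many outputs is known for random *reversible* circuits [6,7], whose analysis uses the permutation group. A sign layer is not invertible, and it can merge two inputs permanently.

In this Letter we determine the smallest width at which the uniform distribution of [1] is reached. It is polynomial in $n$, although the truth table has $2^n$ entries. The main step is a bound on the joint entropy of any number of outputs, up to exponentially many in the width. Complete proofs are in the Supplemental Material.

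***Framework.***— We use the model of [1]. There are layers $l=0,\dots,L$ of $N$ nodes each. An input $\vec s\in\{-1,1\}^n$ is extended to $\vec S^I=(\vec s,1)$, and each node of layer 0 copies an independent, uniformly chosen entry of $\vec S^I$. The later layers obey

$$\vec S^{\,l}=\operatorname{sgn}\big(W^l\vec S^{\,l-1}\big),$$

where $W^l$ has independent standard Gaussian entries. The matrices are independent in the *layer-dependent* architecture and equal in the *recurrent* one. Networks are layer-dependent unless stated otherwise.

Let $P_N^L$ be the distribution of the function computed by a fixed node of layer $L$. Let $\mathcal H_N^L$ be its Shannon entropy and $\Delta_N^L$ its total variation distance from the uniform distribution on all Boolean functions. Logarithms are natural.

Every layer is an odd map, so states should be compared up to sign. For $x,x'\in\{-1,1\}^N$ at Hamming distance $h$, put $d(x,x')=\min(h,N-h)$. Finally, define

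$$L_*(m,N)=C_*\Big(\Lambda^2+\Lambda^6\,\frac{m}{N^2}\Big),\qquad \Lambda=\log(mN),$$

where $C_*$ is a sufficiently large absolute constant.

***Independence of many outputs.***— The first result applies to arbitrary initial states.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge2$ and $N\ge C\log m$. Pass any states $x_1,\dots,x_m\in\{-1,1\}^N$ through $L\ge L_*(m,N)$ independent layers, and let $F\in\{-1,1\}^m$ be their outputs at a fixed node. Then*

$$m\log2-H(F)\le\frac1N+C\sum_{\gamma\ne\gamma'}e^{-c\sqrt{N\,d(x_\gamma,x_{\gamma'})}}.\tag{1}$$

The left side is the relative entropy of $F$ with respect to independent fair bits. In the setting of [3], where all $d\ge1$, Eq. (1) gives asymptotic independence of $N^2/\log^4N$ outputs at depth $O(\log^2N)$, compared with about $N^{1/4}$ outputs there. At depth $L_*$ it allows up to $e^{c\sqrt N/3}$ outputs.

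The idea is to reveal the trajectories of all inputs but one. This confines each weight vector to a cone. Up to logarithmic factors, the hyperplane of the remaining input divides that cone appreciably with probability at least about $\min(1,N/m)$. This is the scale of the generalization error of a perceptron [8]. After about $1+m/N^2$ layers, one bit of the remaining trajectory is therefore undetermined, and the following layers amplify that uncertainty to the whole state. Two replicas of the remaining trajectory suffice to make this rigorous.

***Boolean functions computed at finite width.***— Set

$$N_c=\frac{\pi\log2}{2}\,n^{3/2}\approx1.089\,n^{3/2}.$$

**Theorem 2.** *Fix $0<\epsilon<1$ and let $n\to\infty$. The following limits are uniform over the stated ranges of $N$ and $L$.*

*(a) If $N\ge(1+\epsilon)N_c$ and $L\ge L_*(2^n,N)+1$, then $\Delta_N^L\to0$.*

*(b) If $N\le(1-\epsilon)N_c$ and $L\ge1$, then $\Delta_N^L\to1$.*

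*(c) If $1\le L\le 2^n/(4nN^2)$, then $\Delta_N^L\to1$.*

For $(1+\epsilon)N_c\le N\le2^{n/2}$, parts (a) and (c) locate the necessary depth within a factor $O(n^7)$. Random weights thus produce a uniformly random function with nearly as few parameters as counting allows.

The constant in $N_c$ comes from layer 1, which must separate the endpoints of almost every edge of the cube. Edge slicing by random hyperplanes is studied in [9], and we claim no novelty for that geometric scale. The content of (a) is that the remaining layers, possibly exponentially many, impose no further obstruction.

Part (a) has no upper limit on depth. At fixed width, some layer eventually has all its rows defining the same threshold function. From then on, every node computes $f$ or $-f$ for a single function $f$. Above the threshold, this frozen function is itself almost uniformly distributed.

***Entropy of Boolean functions.***— The normalized entropy studied in [1] saturates at a smaller width. Let $J$ be the number of entries of $\vec S^I$ that layer 0 fails to copy.

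**Theorem 3.** *There is an absolute constant $C$ such that, as $n\to\infty$ with $N\ge Cn$ and $L\ge L_*(2^n,N)$,*

$$\frac{\mathcal H_N^L}{2^n\log2}=\mathbb E\,2^{-J}+o(1).$$

*If $N=n\log n+tn+o(n)$ with $t$ fixed, the limit is $\exp(-e^{-t}/2)$.*

At these depths, and for $n\log n\ll N\le(1-\epsilon)N_c$, the entropy per input is therefore asymptotically maximal while the distribution is asymptotically singular to the uniform one.

***Layer-dependent and recurrent architectures.***— The two architectures agree when $N\to\infty$ at fixed $n$ and $L$, and the Supplemental Material of [1] anticipates agreement also for $n$ comparable to $N$. Such agreement cannot be uniform in depth.

**Theorem 4.** *Let $n\to\infty$.*

*(a) For the recurrent architecture with $N\le2^{n/3-1}$, $\Delta_N^L\to1$ uniformly in $L$.*

*(b) If $n\le N\le e^{n/50}$ and $L\ge CN\log^6N$, with $C$ a large absolute constant, the total variation distance between the function distributions of the two architectures tends to 1.*

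In summary, sufficiently deep layer-dependent sign networks reach the uniform distribution at width $(1+o(1))N_c$, whereas recurrent ones need exponential width. We have not determined the polynomial factor in the depth or the behavior at $N\sim N_c$. We also give no matching upper bound for the recurrent width.

**References**

[1] A. Mozeika, B. Li and D. Saad, Phys. Rev. Lett. **125**, 168301 (2020).

[2] P. Savický, Discrete Math. **83**, 95 (1990).

[3] A. Das, S. Gollapudi, R. Kumar and R. Panigrahy, arXiv:1904.03866.

[4] J. Jonasson, J. E. Steif and O. Zetterqvist, arXiv:2308.09374.

[5] P. Baldi and R. Vershynin, Neural Networks **116**, 288 (2019).

[6] W. T. Gowers, Combin. Probab. Comput. **5**, 119 (1996).

[7] C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger and X. Tan, arXiv:2406.07478.

[8] A. Engel and C. Van den Broeck, *Statistical Mechanics of Learning* (Cambridge, 2001).

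[9] *Slicing Boolean Edges by Random Hyperplanes and Random Degree-Two Hypersurfaces*, arXiv:2612.37914.

[10] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965).

[11] M. Rudelson and S. Zhou, IEEE Trans. Inf. Theory **59**, 3434 (2013).

[12] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle (1980–81).

---

# Supplemental Material

## I. Convention of Notation

The letters $c,C$ denote positive absolute constants that may change from line to line. In Secs. II–IV we assume $m\ge2$ and $N\ge C\log m$ with $C$ large. Both $N$ and $N/\Lambda$ then exceed any prescribed constant. Put

$$D=N/160,\qquad t_0=\lceil\log_2N\rceil,\qquad \phi(q)=\tfrac2\pi\arcsin q .$$

Two states are *separated* if $d\ge D$. Equivalently, their overlap $q=x\cdot x'/N$ satisfies $|q|\le q_*=79/80$. A family of states is separated if all its pairs are.

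For a standard Gaussian vector $w$, the signs of $w\cdot x$ and $w\cdot x'$ have correlation $\phi(q)$. The probability $p$ that they differ therefore satisfies

$$\min(p,1-p)=\tfrac2\pi\arcsin\sqrt{d/N}\ \ge\ \tfrac2\pi\sqrt{d/N}.\tag{S1}$$

We use the Chernoff bound $\Pr(\mathrm{Bin}(N,p)\le\nu/2)\le e^{-\nu/8}$ for $\nu\le Np$. We also use

$$\binom rj\le(er/j)^j\le e^{2\sqrt{jr}}.\tag{S2}$$

## II. Propagation of Two States

The two lemmas in this section are variants of the pair estimates in [3,4]. The first is stated so that it also applies to replicas with different weights.

**Lemma 1.** *Suppose that $d_{t+1}=\min(h,N-h)$, where $h$ given the past is $\mathrm{Bin}(N,p_t)$ with $\min(p_t,1-p_t)\ge\frac1\pi\sqrt{d_t/N}$. Then:*

*(i) on the event $d_t\ge D$, $\Pr(d_{t+1}<D\mid\text{past})\le2e^{-cN}$;*

*(ii) $\Pr(d_{t_0}<D)\le Ce^{-c\sqrt{Nd_0}}$.*

*Proof.* Let $\nu=\sqrt{Nd_t}/\pi$. Except with conditional probability $2e^{-\nu/8}$, we have $d_{t+1}\ge\nu/2$. Since $\sqrt{160}>4\pi$, we have $\nu/2\ge2\min(d_t,D)$. This gives (i).

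Part (ii) is trivial if $d_0=0$. Otherwise, $d_t\ge\min(2^td_0,D)$ for all $t\le t_0$, except with probability

$$\sum_{t\ge0}2e^{-\sqrt{2^tNd_0}/(8\pi)}+2t_0e^{-cN}\le Ce^{-c\sqrt{Nd_0}}.\qquad\square$$

**Lemma 2.** *If two separated states pass through the same $t\ge C\Lambda$ independent layers, their outputs satisfy $|\mathbb E FF'|\le2(mN)^{-3}$.*

*Proof.* The overlap is a Markov chain. Its kernel $\mathsf K$ sends $q$ to $1-2h/N$, where $h\sim\mathrm{Bin}(N,\arccos(q)/\pi)$. We have $\mathbb EFF'=G_t(q)$, where $G_0(q)=q$ and $G_t=\mathsf K^tG_0$. In particular $G_1=\phi$.

The binomial formula gives $\mathsf K(-q,-q')=\mathsf K(q,q')$, and $\mathsf K(q,q')\ge\mathsf K(q,-q')$ for $q,q'\ge0$. Hence $\mathsf K$ preserves the cone of odd functions that are nonnegative on $q\ge0$. This cone contains $G_0$ and $G_0-G_1$, so

$$0\le G_{t+1}(q)\le G_t(q)\qquad(q\ge0).\tag{S3}$$

Let $\rho=\phi(q_*)/q_*<1$ and $\chi(q)=\operatorname{sgn}(q)\mathbf 1_{|q|>q_*}$. By convexity of $\phi$ on $[0,1]$, the cone also contains $\rho G_0+\chi-G_1$. Applying $\mathsf K^t$ and Lemma 1(i) gives

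$$G_{t+1}(q)\le\rho\,G_t(q)+2te^{-cN}\qquad(0\le q\le q_*).$$

Thus $G_t(q)\le\rho^t+Cte^{-cN}$. This is at most $2(mN)^{-3}$ for a suitable $t=O(\Lambda)$. Equation (S3) extends the bound to all larger $t$, and oddness extends it to negative $q$. $\square$

## III. Uncertainty of a Single Node

Consider a family $X$ of at most $m$ states $x_\gamma$, and a standard Gaussian vector $w$. Let $\Pi_\gamma(w)$ be the list of signs of $w\cdot x_{\gamma'}$ for $\gamma'\ne\gamma$. Define

$$v_\gamma(X)=\mathbb E\operatorname{Var}\big(\operatorname{sgn}(w\cdot x_\gamma)\mid\Pi_\gamma(w)\big).$$

**Lemma 3.** *There is an absolute constant $c_0>0$ with the following property. Call a family* good *if it is separated and, for every $\gamma$,*

$$v_\gamma\ge v_0:=c_0\min\Big(\frac1\Lambda,\frac{N}{m\Lambda^5}\Big).$$

*A random layer maps any separated family of at most $m$ states to a good one with probability at least $1-(mN)^{-6}$.*

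The proof has three steps.

### A. Covariance of the next layer

Let $Q$ be the overlap matrix of the separated family. The nodes of the next layer give independent sign vectors $y^{(1)},\dots,y^{(N)}$, with coordinates indexed by $\gamma$. Their covariance is

$$\Sigma=\sum_{j\text{ odd}}\phi_j\,Q^{\circ j}.$$

Here $\circ$ denotes entrywise powers, and $\phi_j\ge cj^{-3/2}$ are the odd Taylor coefficients of $\phi$.

Every $Q^{\circ j}$ is positive semidefinite. For $j\ge80\log(2m)$, its off-diagonal absolute row sums are at most $mq_*^j\le1/2$, so $Q^{\circ j}\succeq I/2$. Summing over these $j$ gives

$$\Sigma\succeq\lambda I,\qquad\lambda=c\Lambda^{-1/2}\le 1.$$

### B. Sparse combinations of the new states

Let $k=\max(1,\lfloor c_1N\Lambda^{-7/2}\rfloor)$, with $c_1$ a small constant, and let $\theta^2=\lambda/(176\Lambda)$. We claim that, with probability at least $1-\frac12(mN)^{-6}$,

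$$\frac1N\sum_{j=1}^N(u\cdot y^{(j)})^2\ge\theta^2|u|^2\quad\text{for every $u$ with at most $k$ nonzero entries.}\tag{S4}$$

This is a restricted eigenvalue bound of the type proved in [11]. We give a direct proof by Maurey's sampling method [12].

The case $k=1$ is immediate, so let $k\ge2$. Normalize $u^\top\Sigma u=1$. Then $|u|^2\le1/\lambda$ and $|u|_1\le B:=\sqrt{k/\lambda}$, where $1\le B^2\le Cc_1N\Lambda^{-3}$.

Let $y$ have the law of $y^{(1)}$. There are at most $2\Lambda$ levels $\tau\in\{\frac12,1,2,4,\dots\}$ with $\tau\le B$, and

$$1=\mathbb E(u\cdot y)^2\le\tfrac14+\sum_\tau4\tau^2\Pr(|u\cdot y|\ge\tau).$$

Hence some level satisfies

$$\Pr(|u\cdot y|\ge\tau)\ge\beta_\tau:=\frac1{11\Lambda\tau^2}.$$

For small $c_1$, we have $\beta_\tau\ge1/N$ at every level.

Put $r=\lceil32B^2\tau^{-2}\log(8N)\rceil$. Let $\mathcal U_\tau$ be the set of averages of $r$ vectors from $\{0,\pm Be_\gamma\}$, where the $e_\gamma$ are the coordinate vectors. Then

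$$\log|\mathcal U_\tau|\le r\log(2m+1)\le CB^2\Lambda^2/\tau^2 .$$

Consider the following event: for every $\tau$ and every $u'\in\mathcal U_\tau$ with $\Pr(|u'\cdot y|\ge3\tau/4)\ge\beta_\tau/2$, at least $N\beta_\tau/4$ of the samples satisfy $|u'\cdot y^{(j)}|\ge3\tau/4$. For one $u'$, this fails with probability at most $e^{-N\beta_\tau/16}$, and

$$N\beta_\tau/16\ge\frac{B^2\Lambda^2}{Cc_1\tau^2}.$$

Since $\tau\le B$, a union bound shows that for small $c_1$ the event has probability at least $1-\frac12(mN)^{-6}$. Fix samples in this event.

Given $u$ and its level $\tau$, draw $u'\in\mathcal U_\tau$ as the average of $r$ independent vectors from $\{0,\pm Be_\gamma\}$, each with mean $u$. Call a sign vector $y$ *exceptional* if $|(u-u')\cdot y|>\tau/4$. By Hoeffding's inequality, each fixed $y$ is exceptional with probability at most

$$2e^{-r\tau^2/(32B^2)}\le\frac1{4N}.$$

So some sample is exceptional with probability at most $1/4$. By Markov's inequality, the exceptional set has mass above $\beta_\tau/2$ under the law of $y$ with probability at most $1/2$. There is therefore a $u'$ for which neither happens.

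For this $u'$, we have $\Pr(|u'\cdot y|\ge3\tau/4)\ge\beta_\tau/2$. Consequently, at least $N\beta_\tau/4$ samples have $|u\cdot y^{(j)}|\ge\tau/2$. The left side of (S4) is then at least

$$\frac{\tau^2\beta_\tau}{16}=\frac1{176\Lambda}\ge\theta^2|u|^2 .$$

### C. Lower bound on the conditional variance

By Lemma 1(i), the new family is separated except with probability $m^2e^{-cN}\le\frac12(mN)^{-6}$. Assume that it is separated and that (S4) holds. Rescale its states to unit vectors $z_\gamma$. Each $z_\gamma$ is then at distance at least $\theta$ from the span of any $k-1$ others.

We bound $v_1$; the other indices are treated identically. Since $1-a^2\ge1-|a|$ on $[-1,1]$, the quantity $v_1$ is at least twice the minimal error probability for guessing $\operatorname{sgn}(w\cdot z_1)$ from $\Pi_1(w)$. We compare this with the error of a better informed observer.

Set $R=4\sqrt\Lambda$ and $\delta=\min\big(\frac12,\frac{c_2k}{mR}\big)$, with $c_2$ small. Write

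$$w=\sqrt{1-\delta^2}\,g+\delta g',$$

where $g,g'$ are independent standard Gaussian vectors. Let

$$A=\{\gamma\ne1:|g\cdot z_\gamma|\le2R\delta\}.$$

The observer is told $g$ and the projection of $g'$ onto the span of $\{z_\gamma:\gamma\in A\}$. This determines $w\cdot z_\gamma$ for $\gamma\in A$. For the other $\gamma\neq1$, the signs of $w\cdot z_\gamma$ and $g\cdot z_\gamma$ agree unless $|g'\cdot z_\gamma|>R$. The observer can thus reconstruct $\Pi_1(w)$ except with probability $2m(mN)^{-8}$. If $e_*$ is the observer's minimal error probability, it follows that

$$v_1\ge2e_*-4m(mN)^{-8}.\tag{S5}$$

Given $g\cdot z_1$, each other $g\cdot z_\gamma$ is Gaussian with variance at least $1-q_*^2$. Therefore

$$\mathbb E\big[|A|\;\big|\;g\cdot z_1\big]\le CmR\delta\le k/2 .$$

By Markov's inequality, the event $\{|g\cdot z_1|\le\delta,\ |A|\le k-1\}$ has probability at least $c\delta$.

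Fix $g$ in this event. Let $\sigma\in[\theta,1]$ be the distance of $z_1$ from the span of $\{z_\gamma:\gamma\in A\}$. Then

$$w\cdot z_1/\delta=a_0+\xi+\sigma\xi' .$$

Here $|a_0|\le1$ and $\xi\sim\mathcal N(0,1-\sigma^2)$ are known to the observer, while $\xi'\sim\mathcal N(0,1)$ is independent of the observer's information.

We have $\Pr(|a_0+\xi|\le4\sigma)\ge c\sigma$. For $\sigma\ge1/2$, it suffices that $|\xi|\le1$. For $\sigma<1/2$, the density of $\xi$ is bounded below on $[-3,3]$. Whenever $|a_0+\xi|\le4\sigma$, the observer errs with conditional probability at least $\Pr(\xi'>4)$. Hence $e_*\ge c\delta\theta$.

Finally, $\theta=c\Lambda^{-3/4}$ and $k\ge\max(1,\frac12c_1N\Lambda^{-7/2})$. The error term in (S5) is therefore negligible, and

$$v_1\ge c\min\Big(\Lambda^{-3/4},\frac{N}{m\Lambda^{19/4}}\Big)\ge v_0 .$$

This proves Lemma 3. $\square$

## IV. Two-Replica Analysis

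We first show that a separated family of $m'\le m$ states has

$$m'\log2-H(F)\le1/N\tag{S6}$$

after any number $L\ge C(\Lambda^2+\Lambda^6m/N^2)$ of layers. The case $m'\le1$ is trivial.

### A. Reduction to two replicas

Fix a layer $T<L$, to be chosen below. Let $\mathcal E_\gamma$ consist of the trajectories of all states other than $\gamma$ up to layer $T$, together with all weights after layer $T$. Put $\mu_\gamma=\mathbb E[F_\gamma\mid\mathcal E_\gamma]$.

The other outputs are determined by $\mathcal E_\gamma$, so the chain rule gives $H(F)\ge\sum_\gamma H(F_\gamma\mid\mathcal E_\gamma)$. A sign with mean $\mu$ has entropy at least $(1-\mu^2)\log2$. Hence

$$m'\log2-H(F)\le\sum_\gamma\mathbb E\mu_\gamma^2.\tag{S7}$$

Moreover, $\mathbb E\mu_\gamma^2=\mathbb EF_\gamma F_\gamma'$, where $F_\gamma$ and $F'_\gamma$ are conditionally independent copies given $\mathcal E_\gamma$.

Prescribing the other trajectories imposes one separate constraint on each row of each matrix: the row must have a prescribed sign pattern $\Pi_\gamma$ on the other states of the preceding layer. Given these trajectories, the rows are thus independent Gaussians conditioned on cones.

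The two replicas can therefore be generated forward in depth. At each layer up to $T$, and independently for each node, draw a standard Gaussian $w$. Then draw $w'$ from the Gaussian distribution conditioned on $\Pi_\gamma(w')=\Pi_\gamma(w)$. Update the other states and the first replica $x$ using $w$, and update the second replica $x'$ using $w'$. After layer $T$, use the same fresh weights for both. The other states together with $x$ evolve exactly as in the original network.

### B. Replicas repel

Condition on the past, and write

$$a=\mathbb E[\operatorname{sgn}(w\cdot x)\mid\Pi_\gamma],\qquad a'=\mathbb E[\operatorname{sgn}(w\cdot x')\mid\Pi_\gamma].$$

At each node, independently, the replicas disagree with probability $p=\frac12\mathbb E(1-aa')$. Now $aa'\le(a+a')^2/4\le|a+a'|/2$, and

$$|a+a'|/2\le\Pr\big(\operatorname{sgn}(w\cdot x)=\operatorname{sgn}(w\cdot x')\mid\Pi_\gamma\big).$$

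So $p$ is at least half the probability of disagreement under common weights. Replacing $x'$ by $-x'$ gives the corresponding bound for $1-p$. By (S1), the distance $d_l=d(x^l,x'^{\,l})$ satisfies the hypothesis of Lemma 1.

If $d_l=0$, then $x'=\pm x$ and $\min(p,1-p)=v_\gamma/2$. If the family at layer $l$ is also good, then

$$\Pr(d_{l+1}\ge1\mid\text{past})=1-p^N-(1-p)^N\ge\eta:=e^{-1}\min(1,Nv_0/2).$$

To check the inequality, note that the middle expression is symmetric about $p=1/2$ and increasing below it. At $p=\min(v_0/2,1/N)$, it is at least $Np(1-p)^{N-1}\ge Np/e$.

### C. Time needed to separate

Let $b=\lceil1/\eta\rceil\le C(1+m\Lambda^5/N^2)$. Stop at the first layer $l\ge1$ at which the family is not good or $d_l\ge D$.

From any state, the probability that the family stays good and the distance stays zero for $b$ layers is at most $1/e$. Once the distance is positive, Lemma 1(ii) brings it to at least $D$ after $t_0$ further layers with probability at least $9/10$. Thus each block of $b+t_0$ layers causes a stop with conditional probability at least $1/2$.

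Choose

$$T=1+\lceil5\Lambda\rceil(b+t_0)\le C(\Lambda^2+\Lambda^6m/N^2)\le(mN)^2 .$$

If $d_T<D$, then one of three things happened: no stop occurred, some family in layers $1,\dots,T$ was not good, or the distance fell below $D$ after reaching it. By Lemmas 3 and 1(i),

$$\Pr(d_T<D)\le2^{-5\Lambda}+T(mN)^{-6}+2Te^{-cN}\le3(mN)^{-3}.$$

For $L\ge T+C\Lambda$, Lemma 2 now gives $\mathbb E\mu_\gamma^2\le5(mN)^{-3}$. Substituting into (S7) proves (S6).

### D. Proof of Theorem 1

Start from arbitrary states and run $t_0$ layers. Let $I$ be the set of indices whose states are then separated from all the others. Lemma 1(ii) gives

$$\mathbb E(m-|I|)\le C\sum_{\gamma\ne\gamma'}e^{-c\sqrt{Nd(x_\gamma,x_{\gamma'})}}.$$

Condition on these layers and apply (S6) to the states in $I$. For $C_*$ large enough, this gives $H(F)\ge\mathbb E|I|\log2-1/N$, which proves Eq. (1). $\square$

## V. Boolean Functions Computed at Finite Width

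Let $N_i$ be the number of nodes of layer 0 that copy entry $i$ of $\vec S^I$.

### A. Above the threshold: Theorem 2(a)

By a Chernoff bound, with probability $1-o(1)$ all $N_i\ge(1-\epsilon/4)N/(n+1)$. Fix such a layer 0.

Take two inputs whose extended vectors are at distance $j\ge1$ up to sign. Each input has at most $\binom{n+1}j$ such partners. Their distance at layer 0 is at least $j\min_iN_i$. Let $p$ be the probability that a node of layer 1 distinguishes them, and let $p_-=\min(p,1-p)$. By (S1), for large $n$,

$$Np_-\ge(1+\epsilon/2)\,n\sqrt j\,\log2 .$$

Let $d^1$ be their distance at layer 1. Put $b=\lfloor9n^2/(c^2N)\rfloor$, with $c$ the constant in Eq. (1). If $d^1>b$, then $e^{-c\sqrt{Nd^1}}\le e^{-3n}$. Also,

$$\Pr(d^1\le b)\le2(N+1)^b(1-p_-)^{N-b}\le e^{o(n)}e^{-Np_-},$$

because $b\log(N+1)=O(\sqrt n\log n)$ for $N\ge N_c$. Using (S2), for large $n$,

$$\mathbb E\sum_{\gamma\ne\gamma'}e^{-c\sqrt{Nd^1}}\le4^ne^{-3n}+2^n\sum_{j=1}^{n+1}2^{-(1+\epsilon/4)n\sqrt j}\longrightarrow0 .$$

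Apply Theorem 1 to the $2^n$ states at layer 1, and use the fact that conditioning reduces entropy. Given layer 0, the output has relative entropy $o(1)$ with respect to the uniform distribution. Pinsker's inequality and averaging over layer 0 finish the proof. $\square$

### B. Counting: Theorem 2(c)

On $M\ge2$ nonzero points of $\mathbb R^N$, generic linear forms realize at most

$$2\sum_{j<N}\binom{M-1}j\le M^N\tag{S8}$$

sign patterns [10]. Apply this to each node in turn, with $M=2^n$. The number of possible tables of all states on all inputs, through layer $L\ge1$, is at most

$$(n+1)^N\,2^{nN^2L}\le2^{2nN^2L}.\tag{S9}$$

Under the hypothesis of (c), $P_N^L$ is supported on at most $2^{2^{n-1}}$ functions. $\square$

### C. Below the threshold: Theorem 2(b)

Put $\kappa=(\epsilon\log2)/2$. Call an edge of the input cube *uncut* if its endpoints have the same state at layer 1. We claim that, with probability $1-o(1)$, some coordinate direction contains at least $e^{\kappa n}$ uncut edges.

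The claim implies (b). Edges in one direction are disjoint, and at every depth the output agrees on the endpoints of each uncut edge. Each table with this many uncut edges is therefore compatible with at most a fraction $2^{-e^{\kappa n}}$ of all functions. By (S9), there are $2^{O(n^4)}$ tables through layer 1. Hence $P_N^L$ gives mass $1-o(1)$ to a set of uniform measure $o(1)$.

The claim is immediate if some variable is not copied. Otherwise, we may assume that $\omega_i:=N_i/N\ge1/(n\log^2n)$ for all $i\le n$. This is automatic for $N\le n\log^2n$, and holds with probability $1-o(1)$ for larger $N$. Fix such a layer 0, and relabel the variables so that $\omega_1\le1/n$.

Index the edges in direction 1 by $y=(y_2,\dots,y_n)\in\{-1,1\}^{n-1}$. A node of layer 1 cuts the edge $y$ when

$$|Z_y|<\sqrt{\omega_1}\,|g_1|,\qquad Z_y=\sum_{i=2}^n\sqrt{\omega_i}\,g_iy_i+\sqrt{\omega_{n+1}}\,g_{n+1},$$

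where the $g_i$ are independent standard Gaussians. This has probability $p=\frac2\pi\arcsin\sqrt{\omega_1}$, so

$$Np\le(1-\epsilon+o(1))\,n\log2 .$$

Expose the nodes one at a time, stopping early if fewer than $e^{\kappa n}$ edges remain uncut. Let $\zeta_j$ be the fraction of the remaining edges cut by node $j$. Its conditional mean is exactly $p$. We next bound its fourth moment.

Only $e^{o(n)}$ sign vectors lie within squared Euclidean distance $n/\log n$ of the span of three or fewer given sign vectors. Indeed, every vector in that span is constant on each of at most eight fixed classes of coordinates. The span thus has at most $2^8$ sign patterns, taking $\operatorname{sgn}0=1$. A nearby sign vector differs from one of these in at most $n/\log n$ coordinates.

Choose four remaining edges independently and uniformly. Except with probability $e^{-\kappa n+o(n)}$, each is at squared distance more than $n/\log n$ from the span of the preceding ones. By the lower bound on the $\omega_i$, each $Z_y$ then has standard deviation at least $(\log n)^{-3/2}$ given the preceding ones. Given $g_1$, all four edges are cut with probability at most $(\sqrt{\omega_1}|g_1|\log^{3/2}n)^4$. For large $n$, it follows that

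$$\mathbb E[\zeta_j^4\mid\text{past}]\le4n^{-2}\log^6n .$$

Since $N=O(n^{3/2})$, Markov's inequality and a union bound show that all exposed $\zeta_j$ are at most $n^{-1/10}$ with probability $1-o(1)$.

The stopped martingale $\sum_j(\zeta_j-p)$ has variance at most $Np=O(n)$. So, with probability $1-o(1)$, we also have $\sum_j\zeta_j\le Np+n^{3/4}$. On these two events, the number of edges remaining at the end is

$$2^{n-1}\prod_j(1-\zeta_j)\ge2^{n-1}e^{-(1+o(1))(Np+n^{3/4})}\ge2^{(\epsilon-o(1))n}>e^{\kappa n}.$$

The process therefore did not stop early, which proves the claim. $\square$

## VI. Entropy of Functions

We prove Theorem 3. Layer 0 copies $r=n+1-J$ distinct entries. Up to a global sign, the inputs realize exactly $m=2^{r-1}=2^{n-J}$ patterns on these entries, whether or not the constant is among them. The network is odd in its initial state, so the function is determined by its values on $m$ representatives. Specifying first the set of copied entries gives

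$$\mathcal H_N^L\le(n+1)\log2+\mathbb E\,2^{n-J}\log2 .$$

For the lower bound, condition on layer 0. Each representative has at most $\binom rj$ others at distance $j$ up to sign on the copied entries, and their initial states satisfy $d\ge j$. If $N\ge Cn$ with $C$ large, (S2) bounds the sum in Eq. (1) by

$$m\sum_{j\ge1}e^{2\sqrt{jr}-c\sqrt{jN}}=m\cdot o(1).$$

Theorem 1, or a trivial bound when $m=1$, gives

$$\mathcal H_N^L\ge(1-o(1))\,\mathbb E\,2^{n-J}\log2-1 .$$

This proves the first assertion. For $N=n\log n+tn+o(n)$, the classical coupon collector limit says that $J$ converges in distribution to a Poisson variable of mean $e^{-t}$. Hence $\mathbb E\,2^{-J}\to\exp(-e^{-t}/2)$. $\square$

## VII. Recurrent Architectures

We prove Theorem 4. By (S8) with $M=2^N$, a generic matrix $W$ induces one of at most $2^{N^3}$ maps of $\{-1,1\}^N$. At any given depth, the recurrent distribution is therefore supported on at most

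$$(n+1)^N\,2^{N^3}\tag{S10}$$

functions. For $N\le2^{n/3-1}$ and large $n$, this is at most $2^{2^{n-1}}$. This proves (a).

For (b), let $m=3N^3$. There exist $m$ inputs with all pairwise Hamming distances in $[n/4,3n/4]$. Indeed, a random choice fails with probability at most $m^2e^{-n/8}$, which is less than 1 for large $n$. Fix such inputs.

With probability $1-m^2e^{-cN}$, their states at layer 0 are pairwise at distance $d\ge N/10$. Also, $L_*(m,N)=O(N\log^6N)$. By Theorem 1 and Pinsker's inequality, the layer-dependent outputs on these inputs are within $o(1)$ of uniform on $\{-1,1\}^m$.

By (S10) and $n\le N$, the recurrent outputs lie in a fixed set of at most $2^{2N^3}$ strings, which has uniform measure at most $2^{-N^3}$. The total variation distance between the two distributions therefore tends to 1. $\square$
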